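# A short proof of the near optimality of index policies for a discrete time multiclass queue with parallel servers

Claude

*Autonomous unpublished manuscript*

**Summary.** Dacre, Glazebrook and Niño-Mora (1999) bounded the suboptimality of a Gittins index policy for a discrete time multiclass queue with parallel servers and linear holding costs, and deduced its optimality in heavy traffic. We prove both results from one quadratic identity, evaluated at a state in which all servers but one have made half of their expected step. The proof needs no conservation laws, linear programming or prior knowledge of the single-server case, and it yields a smaller bound. As in the original, we assume subcritical branching and stationary regimes with finite second moments. In heavy traffic, mean internal transitions are fixed and the arrival variance is bounded away from 0. The constant in the bound must take account of customers generated at idle servers, as an example shows.

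*Keywords*: Branching bandits; Gittins index; Heavy traffic; Parallel servers; Performance guarantee; Quadratic potential

## 1. Introduction

Priority index rules minimize average holding costs in many single-server queues, the classical example being that of Klimov (1974). With several servers exact optimality is usually lost, and we must ask how much an index rule gives away.

Dacre *et al.* (1999), henceforth DGN, answered this question for a general model with $N$ customer classes, $M$ servers and holding cost rates $c_j$. Under the stability and moment assumptions recalled in Section 2, their corollary 1 states that the index policy $u_{\mathrm G}$ satisfies

$$
Z^{u_{\mathrm G}}-Z^{\mathrm{OPT}}\leqslant \tfrac12N(M-1)(3+\hat n)\max_j(c_j), \tag{1}
$$

where $\hat n$ is the largest mean number of customers generated at one server in one step. Their theorem 2 concludes that the relative gap vanishes in a heavy traffic limit. These are the results which concern us. The material in DGN on load balancing and intensity control is independent of them.

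DGN first derive a work decomposition law for each set of classes. Each law has two error terms, one bounded by a priority argument and the other by the Cauchy–Schwarz inequality. The resulting approximate conservation laws are then passed to a primal–dual theorem of Glazebrook and Garbe (1999). Related guarantees, also based on work decomposition, were obtained by Glazebrook and Niño-Mora (2001) and Glazebrook (2003). Scully *et al.* (2020) and Hong and Scully (2024) treat continuous time models with general service times, which we do not cover. They bound the relevant work at each index level and integrate over levels, using an identity derived from an optimal stopping problem.

The proof given here makes no estimates level by level. It proceeds by

(a) writing the cost of any control as a fixed constant plus one non-negative term, which is linear in a certain *midpoint state*, and

(b) observing that, under the index policy, the components of that state which matter are bounded, while their coefficients average to the cost rates.

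Several ingredients are borrowed. Quadratic potentials were applied to branching bandits by Bertsimas *et al.* (1995), and Kumar and Meyn (1996) related them to the duals of performance linear programs. Whittle (2005) evaluated the quadratic form in the value function of the single-server problem. Our potential is of this kind, being a weighted sum of those in DGN, and our lemma 2 is a matrix form of their equation (28). What we believe to be new is the collection of all the interaction between servers into one non-negative vector, together with the class-by-class estimate in (b).

Section 2 describes the model and the indices. Section 3 proves inequality (1) with $1+\hat n$ in place of $3+\hat n$, and Section 4 deals with heavy traffic. Section 5 recovers the conservation laws of DGN, and Section 6 contains some closing comments. The only outside facts used in the proofs are elementary properties of non-negative matrices.

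## 2. The queue and its index policy

### 2.1. The model

Customers belong to classes in $E=\{1,\ldots,N\}$, and an idle server is said to serve class 0. Let $e_1,\ldots,e_N$ be the unit vectors of $\mathbb R^N$ and put $e_0=0$. At each integer time every server takes at most one customer. One step later, a server which took class $i\in\{0,\ldots,N\}$ replaces it by a random vector of customers distributed as $n_i\in\mathbb Z_+^N$. Given the past and the current assignment, these vectors are independent. They account both for changes of class and for new arrivals. Write

$$
P_i=\mathbb E(n_i),\qquad d_i=P_i-e_i,\qquad 0\leqslant i\leqslant N .
$$

We assume that the matrix $P$ with rows $P_1,\ldots,P_N$ has spectral radius less than 1. DGN require $I-P$ to be positive definite, which implies this, as can be seen by testing with a Perron eigenvector.

Admissible controls are those of DGN. They are non-anticipative, non-idling and symmetric in the servers. Symmetry costs nothing, since the servers may be relabelled at random at each step. As in DGN, each control considered, including the index policy, is assumed to have a stationary regime in which the queue lengths have finite second moments. All expectations refer to that regime.

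Let $X$ and $X'$ be the vectors of class populations, including customers in service, at two successive times. Let $J_m$ be the class taken by server $m$ at the first of these times, and write $J=J_1$. Then

$$
X'=X+\sum_{m=1}^M\xi_m,\qquad X\geqslant\sum_{m=1}^M e_{J_m}, \tag{2}
$$

where, given $X,J_1,\ldots,J_M$, the $\xi_m$ are independent and $\xi_m$ is distributed as $n_{J_m}-e_{J_m}$. Vector inequalities are componentwise. Each $\xi_m$ is square integrable, because $0\leqslant\xi_m+e_{J_m}\leqslant X'$. Given cost rates $c_j>0$, the cost of control $u$ is $Z^u=\mathbb E(c\cdot X)$, and $Z^{\mathrm{OPT}}=\inf_u(Z^u)$.

Taking expectations in equation (2) and using symmetry, we obtain

$$
\mathbb E(d_{J_m})=0,\qquad 1\leqslant m\leqslant M. \tag{3}
$$

With $\rho_i=\Pr(J=i)$, this reads $(\rho_1,\ldots,\rho_N)(I-P)=\rho_0P_0^{\mathrm T}$. Together with $\sum_{i=0}^N\rho_i=1$ it determines the $\rho_i$. *Hence the distribution of $J$, and so that of $\xi_1$, does not depend on the control.*

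We shall use the constants

$$
p_j=\max_{0\leqslant i\leqslant N}(\delta_{ij}+P_{ij}),\qquad
\hat n=\max_{0\leqslant i\leqslant N}\Big(\sum_{j\in E}P_{ij}\Big),
$$

where $\delta_{ij}$ is the Kronecker delta. Plainly $p_j\leqslant1+\hat n$.

One point of interpretation arises. DGN print the maximum defining $\hat n$ over $i\in E$ only, but their inequality (33) applies it to class 0 also. The two definitions agree when an idle server generates only the external arrivals that a busy server also generates, as in their $M/G/$parallel example. In general class 0 must be included, since Section 3.4 shows that inequality (1) can fail otherwise.

### 2.2. The indices

For non-empty $S\subseteq E$, let $v^S$ be the vector which vanishes outside $S$ and solves

$$
v^S_i=1+P_i\cdot v^S,\qquad i\in S. \tag{4}
$$

Principal submatrices of $P$ have spectral radius less than 1, so the Neumann series gives a unique solution, with $v_i^S\geqslant1$ on $S$. For $0\leqslant i\leqslant N$, it follows that

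$$
1+v^S\cdot d_i=\begin{cases}0,& i\in S,\\ 1+P_i\cdot v^S>0,& i\notin S.\end{cases} \tag{5}
$$

The indices are defined by the adaptive greedy algorithm (Klimov, 1974; Bertsimas and Niño-Mora, 1996), which numbers the classes as it goes. Start with the residual vector $r=c$. At step $k=1,\ldots,N$, let $S(k)$ be the set of classes not yet numbered and put

$$
v^k=v^{S(k)},\qquad g_k=\min_{i\in S(k)}(r_i/v_i^k).
$$

Give the number $k$ to a minimizing class and replace $r$ by $r-g_kv^k$. Thus $S(k)=\{k,\ldots,N\}$. The residual stays non-negative, and its $k$th component is 0 from step $k$ onwards. Therefore

$$
c=\sum_{k=1}^Ng_kv^k,\qquad g_k\geqslant0. \tag{6}
$$

Class $k$ has *Gittins index* $G_k=g_1+\ldots+g_k>0$, and we set $G_0=0$. The policy $u_{\mathrm G}$ serves the available customers of highest index, with ties broken in any way.

## 3. The midpoint approach

### 3.1. Choice of the potential

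Define a symmetric matrix $H$ and vectors $D_i$ by

$$
H=\sum_{k=1}^Ng_k\,v^k(v^k)^{\mathrm T},\qquad D_i=c+Hd_i,\qquad0\leqslant i\leqslant N.
$$

The component $D_{ij}$ will be the penalty for serving class $i$ while a class $j$ customer is present.

*Lemma 1* (penalties). We have $D_{ij}\geqslant0$, with equality unless $G_j>G_i$. Under every admissible control, $\mathbb E(D_J)=c$.

*Proof.* By equation (6), $D_i=\sum_kg_k(1+v^k\cdot d_i)v^k$. Use equation (5), and recall that $v_j^k=0$ for $k>j$, to obtain

$$
D_{ij}=\sum_{k:\ i<k\leqslant j}g_k(1+P_i\cdot v^k)\,v_j^k\geqslant0 .
$$

If $G_j\leqslant G_i$, then either the sum is empty or every $g_k$ in it is 0. The last assertion follows from equation (3). □

### 3.2. An identity for the cost of any control

The *midpoint state* seen by server 1 is

$$
Y=X+\tfrac12\sum_{m=2}^Md_{J_m}.
$$

From expressions (2) and (3),

$$
Y\geqslant0,\qquad \mathbb E(Y)=\mathbb E(X). \tag{7}
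$$

For a symmetric matrix $K$, put $\gamma(K)=\frac12\mathbb E(\xi_1^{\mathrm T}K\xi_1)$. By Section 2.1, this number does not depend on the control.

*Lemma 2* (midpoint identity). For every symmetric $K$ and every admissible control,

$$
\gamma(K)+\mathbb E(Y^{\mathrm T}Kd_J)=0 .
$$

*Proof.* Expanding equation (2) gives

$$
X'^{\mathrm T}KX'-X^{\mathrm T}KX=\sum_{m=1}^M\Big\{\xi_m^{\mathrm T}K\xi_m+2\Big(X+\tfrac12\sum_{l\neq m}\xi_l\Big)^{\mathrm T}K\xi_m\Big\}.
$$

The left-hand side has mean 0 by stationarity. The $M$ terms on the right have equal means by symmetry, so each has mean 0. Condition on $X,J_1,\ldots,J_M$, which makes the $\xi_l$ independent with means $d_{J_l}$. The term with $m=1$ is then seen to have mean $2\gamma(K)+2\,\mathbb E(Y^{\mathrm T}Kd_J)$. □

Take $K=H$, write $\gamma=\gamma(H)$ and add the identity to $Z^u=\mathbb E(c\cdot Y)$. For every admissible $u$ we find that

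$$
Z^u=\gamma+\mathbb E(Y\cdot D_J). \tag{8}
$$

### 3.3. The performance guarantee

*Theorem 1* (guarantee for the index policy). Under the assumptions of Section 2.1, for every $M\geqslant1$,

$$
\gamma\leqslant Z^{\mathrm{OPT}}\leqslant Z^{u_{\mathrm G}}\leqslant\gamma+\tfrac12(M-1)\sum_{j\in E}c_jp_j .
$$

In particular, $u_{\mathrm G}$ is optimal when $M=1$, and in general

$$
Z^{u_{\mathrm G}}-Z^{\mathrm{OPT}}\leqslant\tfrac12N(M-1)(1+\hat n)\max_{j\in E}(c_j).
$$

*Proof.* Since $Y\geqslant0$ and $D_J\geqslant0$, equation (8) gives $Z^u\geqslant\gamma$ for all $u$.

Now apply $u_{\mathrm G}$. If $D_{Jj}>0$, then $G_j>G_J$ by lemma 1, so every class $j$ customer is with one of the servers $2,\ldots,M$. In that event $X_j=\sum_{m\geqslant2}\delta_{J_mj}$, and hence

$$
Y_j=\tfrac12\sum_{m=2}^M(\delta_{J_mj}+P_{J_mj})\leqslant\tfrac12(M-1)p_j .
$$

Therefore

$$
\mathbb E(Y\cdot D_J)\leqslant\tfrac12(M-1)\sum_{j\in E}p_j\,\mathbb E(D_{Jj})=\tfrac12(M-1)\sum_{j\in E}p_jc_j ,
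$$

and equation (8) gives the upper bound. The last statement follows from $p_j\leqslant 1+\hat n$. □

This completes the proof of inequality (1).

### 3.4. Example

The following example is not needed for the proofs. It shows that the factor $\frac12$ in the first bound of theorem 1 cannot be reduced, and that $\hat n$ must include class 0.

Take $M=N=2$ and $c=(1,1)$. Let $n_1=e_2$, $n_2=0$ and $n_0=Le_1$, where $L\geqslant4$ is even. Then $I-P$ is positive definite, $G_1=\frac12$ and $G_2=1$.

While both servers are busy, $2X_1+X_2$ decreases, so the system always reaches one of the states $(1,0)$, $(0,1)$ and $(0,0)$. Under $u_{\mathrm G}$,

$$
(1,0)\to(L,1)\to(L-1,1)\to\ldots\to(0,1)\to(L,0)\to(L-2,2)\to(L-2,0)\to\ldots\to(0,0).
$$

Hence every state leads to the cycle

$$
(0,0)\to(2L,0)\to(2L-2,2)\to(2L-2,0)\to\ldots\to(0,2)\to(0,0).
$$

The populations on this cycle are $0,2L,2L,2L-2,2L-2,\ldots,2,2$. Thus $Z^{u_{\mathrm G}}=2L(L+1)/(2L+1)>L$.

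Let $u$ agree with $u_{\mathrm G}$ except in state $(2,2)$, where it serves one customer of each class. Every state now leads to the cycle

$$
(1,2)\to(1,0)\to(L,1)\to\ldots\to(0,1)\to(L,0)\to\ldots\to(2,2)\to(1,2).
$$

Its $2L+1$ populations are $3,1$, followed by $L+1,L,\ldots,1$ and then by $L,L,L-2,L-2,\ldots,4,4$. Their sum is $(L+2)(2L+1)/2$, so $Z^u=L/2+1$.

Both controls have unique stationary distributions, and $Z^{u_{\mathrm G}}-Z^{\mathrm{OPT}}>L/2-1$. Since $p_1=L$ and $p_2=1$, theorem 1 bounds this gap by $(L+1)/2$, which exceeds it by less than $\frac32$. If class 0 were omitted from $\hat n$, the right-hand side of inequality (1) would be 4, and the inequality would fail for $L\geqslant10$.

## 4. Optimality in heavy traffic

We adopt the limiting regime of DGN. Consider a sequence of systems as in Section 2.1, with $M$, $N$ and $c$ fixed, in which

$$
n_{ij}=A_j+\tilde n_{ij},\qquad 0\leqslant i\leqslant N,\quad j\in E .
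$$

The external arrivals $A_j\geqslant0$ are independent of each other and of the internal transfers $\tilde n_{ij}\geqslant0$. Some of the $A_j$ may be identically 0. We suppose that

(a) the mean vectors $\tilde P_i=\mathbb E(\tilde n_i)$ are fixed,

(b) $\sum_j\operatorname{var}(A_j)\geqslant\sigma^2$ for a fixed $\sigma^2>0$ and

(c) the idle probability $\rho_0$ tends to 0.

*Theorem 2* (heavy traffic optimality). Under conditions (a)–(c),

$$
\frac{Z^{u_{\mathrm G}}-Z^{\mathrm{OPT}}}{Z^{\mathrm{OPT}}}=O(\rho_0)\to0 .
$$

*Proof.* Put $a=\mathbb E(A)$, $v=v^E$ and $\theta=1+a\cdot v$. The matrix $\tilde P$ with rows $\tilde P_1,\ldots,\tilde P_N$ satisfies $0\leqslant\tilde P\leqslant P$. Hence $\tau=(I-\tilde P)^{-1}\mathbf 1$ is a fixed vector with $\tau\geqslant\mathbf 1$, where $\mathbf 1$ is the vector of 1s. Equation (4) reads $v=\theta\mathbf 1+\tilde Pv$, so $v=\theta\tau$.

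It follows that $a\cdot\tau=1-1/\theta<1$, and so each $a_j<1$. The $p_j$ are therefore bounded, and by theorem 1 so is $Z^{u_{\mathrm G}}-Z^{\mathrm{OPT}}$.

Next, average equation (5) over $i=J$ with $S=E$. By equation (3),

$$
1=\rho_0(1+P_0\cdot v)=\rho_0\,\theta\,(1+\tilde P_0\cdot\tau),
$$

so $\theta$ is a fixed positive multiple of $1/\rho_0$.

Finally, retain only the first term of $H$, for which $g_1=\theta^{-1}\min_j(c_j/\tau_j)$. By independence, the variance of $v\cdot\xi_1$ given $J$ is at least $\sum_jv_j^2\operatorname{var}(A_j)\geqslant\theta^2\sigma^2$. Hence

$$
Z^{\mathrm{OPT}}\geqslant\gamma\geqslant\tfrac12g_1\,\mathbb E\{(v\cdot\xi_1)^2\}\geqslant\tfrac12\,\theta\sigma^2\min_{j\in E}(c_j/\tau_j).
$$

The right-hand side is a fixed positive multiple of $1/\rho_0$, and the result follows. □

## 5. Conservation laws as a by-product

We have not needed the approximate conservation laws in theorem 1 of DGN, but they follow from the same argument. For non-empty $S\subseteq E$, put

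$$
\gamma_S=\tfrac12\mathbb E\{(v^S\cdot\xi_1)^2\},\qquad V^S=\max_{i\in S}(v_i^S).
$$

*Corollary 1* (approximate conservation laws). Under the assumptions of Section 2.1, every admissible control satisfies $\mathbb E(v^S\cdot X)\geqslant\gamma_S$. If the control gives priority to $S$, then also

$$
\mathbb E(v^S\cdot X)\leqslant\gamma_S+\tfrac12(M-1)(1+\hat n)V^S .
$$

*Proof.* Let $W=1+v^S\cdot d_J$. By equations (3) and (5), $W$ is non-negative, has mean 1 and vanishes when $J\in S$. Lemma 2 with $K=v^S(v^S)^{\mathrm T}$, together with expression (7), gives

$$
\mathbb E(v^S\cdot X)=\gamma_S+\mathbb E(W\,v^S\cdot Y)\geqslant\gamma_S .
$$

If $S$ has priority and $J\notin S$, then all customers in $S$ are with servers $2,\ldots,M$. In that event

$$
v^S\cdot Y=\tfrac12\sum_{m=2}^Mv^S\cdot(e_{J_m}+P_{J_m})\leqslant\tfrac12(M-1)(1+\hat n)V^S .
$$

Multiply by $W$ and take expectations. □

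Since $\mathbb E(W)=1$, the set function in equation (29) of DGN is $b(S)=\gamma_S-\frac12(M-1)$. As $\gamma_S\geqslant0$ and $V^S\geqslant1$, corollary 1 implies all three parts of their theorem 1, with $2+\hat n$ in place of $3+\hat n$. Weighting corollary 1 for the sets $S(k)$ by the $g_k$, and using equation (6), gives their inequality (35) with $1+\hat n$ in place of $3+\hat n$.

## 6. Comments and directions for further work

The constant $\gamma$ depends on $c$ and on the distributions of the $n_i$, but not on $M$. It is the optimal cost of the single-server system with the same data, provided that this system meets our assumptions. Theorem 1 then compares $M$ servers directly with one.

The penalties $D_{ij}$ can be large in heavy traffic. They do no harm because they enter the final estimate only through their means, and flow balance fixes those means at $c_j$.

We have taken from DGN the assumption of a stationary regime with finite second moments, and have not investigated when it holds. We have also relied on the servers moving in step, since this is what makes the midpoint exact. It would be interesting to find a counterpart of $Y$ for non-pre-emptive services of unequal lengths.
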